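\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{geometry}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\dive}{div}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\Neu}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Among habitats of given volume with a lethal boundary,\\ the ball has the largest optimal Marine Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In De Leenheer's model of a fishery, fish diffuse, are recruited at a constant rate, and die at the boundary of their habitat. The harvesting rate is chosen to maximize a weighted sum of yield and fish density, and on a coastline the optimal strategy closes at most one interval to fishing. In higher dimensions a habitat has a shape as well as a size, and one can ask which shape forces the largest closure. It is shown that in every dimension $n\geq 2$, and for all values of the model parameters, the ball has the largest optimal Marine Reserve among all bounded open habitats of the same volume. If its reserve is not empty, the ball is the only maximizer up to null sets. The lethal boundary is essential: for every Robin condition with a finite positive coefficient, there is a weight for which a spherical shell has a larger reserve than the ball. The main tool is a sharp trace inequality, obtained from a chain of outward minimizing hulls. It also shows that the ball minimizes the boundary torsional rigidity among bounded Lipschitz domains of given volume.
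\end{abstract}

\section{Introduction}
A Marine Reserve is a part of the sea that is closed to fishing. Following Neubert \cite{neubert}, De Leenheer \cite{deleenheer} treated the placement of reserves as an optimal control problem. His model describes an open population on an interval with lethal endpoints, and the objective is the average yield plus a multiple of the average fish density. He proved that a reserve is optimal precisely when both the weight of the density and the length of the interval exceed explicit thresholds, and he calculated the length of this reserve. Higher dimensions were left for future work.

The model is meant for reef patches, and two patches of the same size can have very different shapes. This paper answers the following question: {\it if only the volume of a habitat is known, how large can its optimal reserve be?} The ball is a natural candidate for the extreme case, because it exposes the least boundary. However, there are reasons for caution:
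\begin{itemize}
\item The reserve is a superlevel set of the solution of a semilinear equation with an absorption term. For such equations, symmetrization compares the solution with the radial one in the sense of mass concentration \cite{chiti,bss,diaz}. This shows that the ball has the best value of the objective, and that it is the first shape to need a reserve as the volume grows. It does not bound the volume of the reserve by that of the ball's reserve.
\item Talenti's argument \cite{talenti} does compare individual level sets, but it needs the flux through a level surface to be at most the flux for a ball of the same volume. With absorption, the inequality goes the other way.
\item If the boundary is only partly lethal, the ball can lose, as will be shown below.
\end{itemize}

The main result, Theorem \ref{main}, states that with a lethal boundary the ball does have the largest reserve, in every dimension $n\geq2$. The habitat may be any bounded open set, and there is no restriction on the model parameters. The resulting bound is sharp, and is found by solving a radial problem. Theorem \ref{robin} shows that for every Robin condition with a finite positive coefficient, the corresponding statement fails for some weight and some volume.

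Several earlier works are close to this one. A pointwise comparison with the ball is known for $-\Delta u=1$ with a Robin condition, in the plane by \cite{ant} and in higher dimensions by the recent preprints \cite{robin1,robin2}. That equation has no absorption term. The test functions used here go back to the method of interior parallels \cite{pw,bfnt}. Zhao \cite{zhao} recently applied this method on the outward minimizing hull of a domain, together with a capacitary Brunn--Minkowski inequality, to show that the ball maximizes the first Robin eigenvalue with negative parameter at given perimeter. These two ideas are used below, and no novelty is claimed for them. The proof given here of the second one rests on an inequality of Agostiniani, Fogagnolo and Mazzieri \cite{afm}.

The new ingredient is the trace inequality in Theorem \ref{trace}. Its boundary term is in general too large to allow the habitat to be filled up to its hull in one step. It is filled instead through an infinite chain of intermediate hulls, each of which pays a smaller price for volume than the previous one. A by-product is an isoperimetric inequality for the boundary torsional rigidity of Brasco, Gonz\'alez and Ispizua \cite{bgi}, who obtained geometric bounds for it on convex sets and on simply connected planar sets.

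\section{Model and problem formulation}
The $n$-dimensional version of the model in \cite{deleenheer} is
\begin{equation}\label{unscaled}
U_T=D\Delta U+R-\mu U-H(X)U,
\end{equation}
with $U=0$ on the boundary of the habitat. Here $U$ is the fish density, and the positive constants $D$, $R$ and $\mu$ are the diffusion constant, the recruitment rate and the natural death rate. The harvesting rate $H(X)$ takes values in $[0,\bar H]$. The objective is the spatial average of $HU+QU$ at steady state, where $Q\geq0$ is the weight given to conservation.

As in \cite{deleenheer}, measure length in units of $\sqrt{D/\mu}$ and density in units of $R/\mu$, and put $h=H/\mu$, $\bar h=\bar H/\mu>0$ and $q=Q/\mu$. The scaled habitat is a nonempty bounded open set $\Omega\subset\reals^n$, where $n\geq2$. The steady state solves
\begin{equation}\label{state}
-\Delta u+(1+h)u=1,\qquad u\in H^1_0(\Omega),
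\end{equation}
and the functional
\begin{equation}\label{cost}
j(h)=\frac1{|\Omega|}\int_\Omega(h+q)u
\end{equation}
is to be maximized over all measurable $h:\Omega\to[0,\bar h]$.

Throughout, $|E|$ is the volume of a set $E$, $P(E)$ its perimeter and $\partial^*E$ its reduced boundary; see \cite{maggi} for the standard facts about these notions. Boundary integrals are taken with respect to $(n-1)$-dimensional Hausdorff measure. The open ball of radius $r$ centered at the origin is $B_r$, and $\Omega^*=B_{r^*}$ has the same volume as $\Omega$. The problem is to compare the optimal reserves of $\Omega$ and $\Omega^*$.

\section{Existence and form of the optimal control}
The adjoint equation of this control problem does not contain the state. Inserting the switching rule in it gives a closed equation:
\begin{equation}\label{adjoint}
-\Delta\lambda+\lambda=q+\bar h(1-\lambda)_+,\qquad\lambda\in H^1_0(\Omega).
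\end{equation}
On an interval of length $l$, this $\lambda$ is $-l\lambda_2$ in the notation of \cite{deleenheer}. The following result is a standard verification argument.

\begin{theorem}\label{existence}
Problem $(\ref{adjoint})$ has a unique solution. Let $M(\Omega)=\{x\in\Omega\,|\,\lambda(x)>1\}$. Up to null sets there is a unique optimal control, which equals $0$ in $M(\Omega)$ and $\bar h$ elsewhere. If $q\leq1$, then $M(\Omega)$ is empty.
\end{theorem}
\begin{proof}
Equation $(\ref{adjoint})$ is the Euler--Lagrange equation of the strictly convex and coercive functional
$$
\int_\Omega\left[\tfrac12\left(|\nabla\lambda|^2+\lambda^2+\bar h(1-\lambda)_+^2\right)-q\lambda\right].
$$
Thus it has a unique solution, which is continuous and locally of class $H^2$ in $\Omega$. Let $h$ be any control, and let $u>0$ be its steady state. Testing $(\ref{state})$ with $\lambda$ and $(\ref{adjoint})$ with $u$ gives
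$$
\int_\Omega\lambda-|\Omega|j(h)=\int_\Omega u\left[\bar h(1-\lambda)_+-h(1-\lambda)\right]\geq0.
$$
Equality holds if and only if $h=\bar h$ a.e.\ in $\{\lambda<1\}$ and $h=0$ a.e.\ in $\{\lambda>1\}$.

If $q>1$, the set $\{\lambda=1\}$ is null, because $\Delta\lambda=0$ a.e.\ on it, whereas $(\ref{adjoint})$ gives $\Delta\lambda=1-q$. If $q\leq1$, the constant $1$ is a supersolution, and the strong maximum principle gives $\lambda<1$ in $\Omega$.
\end{proof}
The set $M(\Omega)$ is called the {\it optimal reserve} of $\Omega$.

\begin{remark} {\bf (Recruitment)}
If the right-hand side of $(\ref{state})$ is replaced by any bounded positive function, the same proof gives the same optimal control. Hence the results below do not depend on recruitment being uniform.
\end{remark}

\section{Some preliminary properties of the adjoint equation}
Assume from now on that $q>1$, and put $w=(q-\lambda)/(q-1)$. Then $M(\Omega)=\{w<1\}$, and
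\begin{equation}\label{weq}
\Delta w=f(w),\qquad b-w\in H^1_0(\Omega),
\end{equation}
where
\begin{equation}\label{fishf}
f(s)=s+\bar h(s-1)_+,\qquad b=\frac q{q-1}>1.
\end{equation}
It takes no extra work to study $(\ref{weq})$ for any $b>0$ and any $f$ such that
\begin{equation}\label{F}
f\textrm{ is Lipschitz},\qquad f(s)=s\textrm{ for }s\leq1,\qquad f(s)/s\textrm{ is nondecreasing for }s>0.
\end{equation}
Such an $f$ is strictly increasing, so $(\ref{weq})$ has a unique solution and obeys the comparison principle. If $a^2$ is the Lipschitz constant of $f$, with $a>0$, comparison gives
$$
b\exp\left(a(x_1-\textstyle\sup_\Omega x_1)\right)\leq w\leq b.
$$
In particular, $w$ is bounded away from zero. Every level set of $w$ is null, since $\Delta w>0$.

Define
$$
G(s)=\int_0^sf,\qquad\Lambda(s)=sf(s)-2G(s),\qquad\En(\phi;E)=\int_E\left(\tfrac12|\nabla\phi|^2+G(\phi)\right).
$$
The function $\Lambda$ vanishes on $[0,1]$, and it is nondecreasing because $\Lambda'=sf'-f\geq0$. For $s>0$ and $z\geq0$, the monotonicity of $f(s)/s$ gives $G(z)-G(s)\geq f(s)(z^2-s^2)/(2s)$, that is,
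\begin{equation}\label{young}
\frac{f(s)}sz^2\leq2G(z)+\Lambda(s).
\end{equation}

Let $W_{t,r}$ be the solution of $\Delta W=f(W)$ in $B_r$ with boundary value $t>0$. It is radial. Denote its outward derivative on $\partial B_r$ by $\theta(t,r)>0$, and put
$$
\Phi(t,r)=\frac{P(B_r)}{\theta(t,r)},\qquad\Xi(t,r)=\int_{B_r}\Lambda(W_{t,r}).
$$
Multiplying the equation by $W_{t,r}$ and integrating by parts shows that
\begin{equation}\label{ballenergy}
2\En(W_{t,r};B_r)=t\,\theta(t,r)P(B_r)-\Xi(t,r).
\end{equation}
Each $W_{t,r}$ extends to a radial solution $Z$ on $\reals^n$, which increases strictly to infinity with $|x|$. These entire solutions are strictly ordered by their value at the origin, and they depend continuously on it. If $\tau>Z(0)$ and $\{Z<\tau\}=B_{r(\tau)}$, then $Z=W_{\tau,r(\tau)}$ on this ball, and therefore
\begin{equation}\label{radialgrowth}
\frac d{d\tau}|B_{r(\tau)}|=\Phi(\tau,r(\tau)).
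\end{equation}

\begin{lemma}\label{radial}
Fix $t>0$, and let $r_1<r_2$. Then $W_{t,r_2}<W_{t,r_1}$ on $\bar B_{r_1}$, and
$$
\theta(t,r_1)\leq\theta(t,r_2),\qquad\Phi(t,r_1)<\Phi(t,r_2),\qquad\Xi(t,r_1)\leq\Xi(t,r_2).
$$
\end{lemma}
\begin{proof}
Write $W_i=W_{t,r_i}$. The first claim follows from the strong maximum principle. If the smaller ball is translated so that it touches the larger one from the inside, then $W_2$ still lies below the translate of $W_1$, with equality at the point of contact. This gives the inequality for $\theta$.

The functions $V_i(x)=W_i(r_ix)$ solve $\Delta V_i=r_i^2f(V_i)$ in $B_1$. Thus $V_2\leq V_1$, and they are not identical. Since
$$
\frac{\theta(t,r_i)}{r_i}=\frac1{P(B_1)}\int_{B_1}f(V_i),
$$
the quotient $r/\theta$ increases strictly with $r$. So does $\Phi=P(B_1)r^{n-2}(r/\theta)$.

Finally, let $m_i(\tau)=|\{W_i<\tau\}|$ for $0<\tau<t$. Then $m_1\leq m_2$, so $m_1'\leq m_2'$ a.e.\ by $(\ref{radialgrowth})$ and the monotonicity of $\Phi$. The last inequality follows because $\Xi(t,r_i)=\int_0^t\Lambda m_i'\,d\tau$ and $\Lambda\geq0$.
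\end{proof}

\section{Comparing a habitat with the ball}
The plan is to show that the sublevel sets of $w$ grow at least as fast as in $(\ref{radialgrowth})$, up to an error that can be absorbed by Gronwall's argument. A reserve of given volume then requires a habitat at least as large as in the radial case.

\subsection{A trace inequality.}
Let $E$ be a bounded set of finite perimeter and positive volume. Its {\it hull radius} $\rho(E)$ is defined by
$$
P(B_{\rho(E)})=\min\{P(F)\,|\,F\supset E,\ F\textrm{ bounded}\}.
$$
The minimum is attained, see Appendix A. Applying the isoperimetric inequality to a minimizer gives
\begin{equation}\label{iso}
|B_{\rho(E)}|\geq|E|,\textrm{ with equality only if $E$ is a ball up to a null set.}
\end{equation}

\begin{theorem}\label{trace}
Assume $(\ref{F})$, let $E$ be as above, and let $\rho=\rho(E)$. For all $t>0$ and $k>0$,
\begin{equation}\label{traceineq}
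\sup_\phi\left\{k\int_{\partial^*E}\phi-\En(\phi;E)\right\}\geq kt\,P(B_\rho)-\En(W_{t,\rho};B_\rho),
\end{equation}
where the supremum is over all Lipschitz functions $\phi:\reals^n\to[0,t]$.
\end{theorem}
The proof is given in Appendix A. It is important that $\phi$ need not be constant on $\partial^*E$, so that it can remain small on the boundaries of small holes.

For a bounded Lipschitz domain and $\delta>0$, the boundary torsional rigidity is defined in \cite{bgi} as
$$
T(\Omega;\delta)=\sup_{\phi\in H^1(\Omega)\setminus\{0\}}\frac{\left(\int_{\partial\Omega}\phi\right)^2}{\int_\Omega\left(|\nabla\phi|^2+\delta^2\phi^2\right)}.
$$
\begin{corollary}\label{torsion}
For every bounded Lipschitz domain $\Omega\subset\reals^n$, $n\geq2$, and every $\delta>0$,
$$
T(\Omega;\delta)\geq T(B_{\rho(\Omega)};\delta)\geq T(\Omega^*;\delta).
$$
The second inequality is strict unless $\Omega$ is a ball.
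\end{corollary}
\begin{proof}
By scaling, assume that $\delta=1$. Since $W_{1,r}$ solves $\Delta W=W$ and has constant normal derivative, the Cauchy--Schwarz inequality in $H^1(B_r)$ shows that $T(B_r;1)=\Phi(1,r)$. Apply Theorem \ref{trace} with $E=\Omega$, $t=1$ and $k=\theta(1,\rho)$. The left side of $(\ref{traceineq})$ is at most $k^2T(\Omega;1)/2$, and the right side is $kP(B_\rho)/2$ by $(\ref{ballenergy})$. Hence $T(\Omega;1)\geq\Phi(1,\rho)$. The rest follows from Lemma \ref{radial} and $(\ref{iso})$.
\end{proof}

\subsection{The case of a lethal boundary.}
Let $w$ solve $(\ref{weq})$, and put
$$
E_t=\{x\in\Omega\,|\,w(x)<t\},\qquad m(t)=|E_t|.
$$
The function $m$ is continuous and nondecreasing, and $m(b)=|\Omega|$.

\begin{lemma}\label{growth}
Suppose that $m$ is positive and differentiable at $t\in(0,b)$. Then $E_t$ has finite perimeter, and with $\rho=\rho(E_t)$,
\begin{equation}\label{growthineq}
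m'(t)\geq\Phi(t,\rho)-\frac1{t\,\theta(t,\rho)^2}\left(\int_{E_t}\Lambda(w)-\Xi(t,\rho)\right).
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta_\epsilon=\min\{1,(t-w)_+/\epsilon\}$, extended by zero outside $\Omega$, and let $A_\epsilon=\{t-\epsilon<w<t\}$. If $\phi\geq0$ is Lipschitz, then $\zeta_\epsilon\phi^2/w$ belongs to $H^1_0(\Omega)$. Testing $(\ref{weq})$ with it, as in Picone's inequality, gives
\begin{align*}
\frac1\epsilon\int_{A_\epsilon}\frac{\phi^2|\nabla w|^2}w
&=\int_\Omega\zeta_\epsilon\left(\frac{2\phi\nabla\phi\cdot\nabla w}w-\frac{\phi^2|\nabla w|^2}{w^2}+\frac{f(w)}w\phi^2\right)\\
&\leq\int_{E_t}\left(|\nabla\phi|^2+\frac{f(w)}w\phi^2\right)\leq2\En(\phi;E_t)+\int_{E_t}\Lambda(w),
\end{align*}
where the last step is $(\ref{young})$. For any $k>0$, one has $2k\phi|\nabla w|\leq k^2t+\phi^2|\nabla w|^2/w$ in $A_\epsilon$. Consequently,
$$
2k\int_{\reals^n}\phi|\nabla\zeta_\epsilon|\leq k^2t\,\frac{m(t)-m(t-\epsilon)}\epsilon+2\En(\phi;E_t)+\int_{E_t}\Lambda(w).
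$$
As $\epsilon\to0$, the functions $\zeta_\epsilon$ converge to $1_{E_t}$ in $L^1(\reals^n)$. The choice $\phi=1$ shows that $E_t$ has finite perimeter. For general $\phi$, lower semicontinuity of the weighted total variation gives
$$
2k\int_{\partial^*E_t}\phi-2\En(\phi;E_t)\leq k^2t\,m'(t)+\int_{E_t}\Lambda(w).
$$
Choose $k=\theta(t,\rho)$. By Theorem \ref{trace} and $(\ref{ballenergy})$, the supremum of the left side is at least $ktP(B_\rho)+\Xi(t,\rho)$. Division by $k^2t$ gives $(\ref{growthineq})$.
\end{proof}

The error in $(\ref{growthineq})$ only involves values of $w$ above $1$. This is why the comparison can be started at the level of the reserve.

\begin{theorem}\label{comparison}
Assume $(\ref{F})$, and let $w$ and $w^*$ solve $(\ref{weq})$ in $\Omega$ and $\Omega^*$ respectively. If $0<s\leq1$ and $s<b$, then
$$
|\{w<s\}|\leq|\{w^*<s\}|.
$$
If the two volumes are equal and positive, then $\Omega$ is a ball up to a null set.
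\end{theorem}
\begin{proof}
It may be assumed that $m(s)>0$. Let $Z$ be an entire radial solution with $0<Z(0)<s$. For $t\in[s,b]$, write $\{Z<t\}=B_{r(t)}$ and
$$
y(t)=m(t)-|B_{r(t)}|.
$$
Suppose that $y\geq0$ on an interval $[s,t_1]$, and let $t$ belong to it. Then $\rho(E_t)\geq r(t)$ by $(\ref{iso})$. Since $\Lambda$ vanishes on $[0,s]$, Fubini's theorem gives
$$
\int_{E_t}\Lambda(w)-\Xi(t,r(t))=\int_s^t\Lambda'(\tau)\left(y(t)-y(\tau)\right)d\tau\leq\Lambda(b)y(t).
$$
Let $K$ be the maximum of $\Lambda(b)/(t\,\theta(t,r(t))^2)$ over $t\in[s,b]$. Lemmas \ref{radial} and \ref{growth}, together with $(\ref{radialgrowth})$, show that
\begin{equation}\label{gronwall}
y'(t)+Ky(t)\geq\Phi(t,\rho(E_t))-\Phi(t,r(t))\geq0\quad\textrm{for a.e. }t\in(s,t_1).
\end{equation}
The singular part of the distributional derivative of $y$ is that of $m$, and it is nonnegative. Thus $e^{Kt}y(t)$ is nondecreasing on $[s,t_1]$. In particular, if $y(s)>0$, then $y$ cannot have a first zero, and $y>0$ on $[s,b]$.

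Now choose $Z$ to be the extension of $W_{s,r_0}$, where $|B_{r_0}|=m(s)$, so that $y(s)=0$. Raising $Z(0)$ slightly makes $y(s)$ positive. By continuous dependence it follows that $y\geq0$ on $[s,b]$ for the chosen $Z$ as well, and so $(\ref{gronwall})$ holds with $t_1=b$. The inequality $y(b)\geq0$ says that $r(b)\leq r^*$. There are two possibilities:
\begin{itemize}
\item If $r(b)<r^*$, then $w^*<Z$ on $\bar B_{r(b)}$ by Lemma \ref{radial}. The open set $\{w^*<s\}$ then contains $\bar B_{r_0}$, and its volume is strictly larger than $m(s)$.
\item If $r(b)=r^*$, then $w^*=Z$ in $\Omega^*$, and the two volumes are equal. Moreover $y(b)=0$, and hence $y$ vanishes identically. By $(\ref{gronwall})$ and the strict monotonicity of $\Phi$, it follows that $\rho(E_t)=r(t)$ for a.e.\ $t$. For these $t$, the set $E_t$ is a ball up to a null set, by $(\ref{iso})$. Letting $t$ increase to $b$ shows that the same is true of $\Omega$.\qedhere
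\end{itemize}
\end{proof}

Return to the fishery, where $f$ and $b$ are given by $(\ref{fishf})$. Let $I(|x|)$ be the radial solution of $\Delta I=I$ with $I(0)=1$. The entire solution with $Z(0)=1$ satisfies $f(Z)=I(\sqrt{1+\bar h}\,|x|)$, and $f(b)=(q+\bar h)/(q-1)$. By Lemma \ref{radial}, $M(B_r)$ is therefore nonempty if and only if $r$ exceeds
\begin{equation}\label{rmin}
r_{\min}=\frac1{\sqrt{1+\bar h}}\,I^{-1}\left(\frac{q+\bar h}{q-1}\right).
\end{equation}
Theorem \ref{existence}, and Theorem \ref{comparison} with $s=1$, now give the main result.

\begin{theorem}\label{main}
Let $n\geq2$, $q\geq0$ and $\bar h>0$, and let $\Omega\subset\reals^n$ be bounded and open. The optimal reserves for problem $(\ref{state})$--$(\ref{cost})$ satisfy
$$
|M(\Omega)|\leq|M(\Omega^*)|.
$$
\begin{itemize}
\item If $q\leq1$, or if $q>1$ and $r^*\leq r_{\min}$, then both reserves are empty.
\item If $q>1$ and $r^*>r_{\min}$, then $M(\Omega^*)$ is a ball concentric with $\Omega^*$, and the inequality is strict unless $\Omega$ is a ball up to a null set.
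\end{itemize}
\end{theorem}

\subsection{The case of a partly lethal boundary.}
Suppose that $\Omega$ is smooth, and replace the boundary condition in $(\ref{state})$ by
\begin{equation}\label{robinbc}
\partial_\nu u+\kappa u=0,\qquad0<\kappa<\infty,
\end{equation}
where $\nu$ is the outward normal. For $q>1$, the proof of Theorem \ref{existence} carries over, working in $H^1(\Omega)$ and imposing $(\ref{robinbc})$ on $\lambda$ as well. The optimal reserve is again $\{w<1\}$, where $\Delta w=f(w)$ and now $\partial_\nu w=\kappa(b-w)$ on $\partial\Omega$. The next example compares a ball with a shell, as Freitas and Krej\v{c}i\v{r}\'{\i}k \cite{fk} did for the Robin eigenvalue with negative parameter.

\begin{theorem}\label{robin}
Let $n\geq2$, $\bar h>0$ and $0<\kappa<\infty$. Under the boundary condition $(\ref{robinbc})$, there are a weight $q>1$ and a spherical shell whose optimal reserve is the entire shell, while the ball of the same volume is fished on a set of positive measure.
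\end{theorem}
\begin{proof}
The shell $A=\{\ell<|x|<2^{1/n}\ell\}$ has the same volume as $B=B_\ell$. Let $v_A$ and $v_B$ solve $\Delta v=v$ in these two sets, with boundary value $1$. The increasing and the decreasing radial solution of this equation are $r^{1-n/2}$ times a modified Bessel function of order $n/2-1$. Their logarithmic derivatives are $\pm1-(n-1)/(2r)+O(r^{-2})$. The function $v_A$ is a combination of the two, and on each component of $\partial A$ one of the two terms is exponentially small in $\ell$, as is its derivative. Hence
$$
\partial_\nu v_B=1-\frac{n-1}{2\ell}+O(\ell^{-2}),\qquad
\min_{\partial A}\partial_\nu v_A=1-\frac{n-1}{2^{1+1/n}\ell}+O(\ell^{-2}).
$$
For large $\ell$ it is thus possible to choose $q>1$ such that
$$
\partial_\nu v_B<\frac\kappa{q-1}=\kappa(b-1)<\min_{\partial A}\partial_\nu v_A.
$$
In the shell, $f(v_A)=v_A$, and $v_A$ is a supersolution of the problem for $w$. Therefore $w\leq v_A<1$ in $A$. In the ball, $w$ is radial. If its boundary value $t$ were at most $1$, then $w=tv_B$ and $\partial_\nu w<\kappa(b-1)\leq\kappa(b-t)$, contrary to the boundary condition. Thus $w>1$ near $\partial B$.
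\end{proof}

\section{Discussion}
For a lethal boundary, the volume $V$ of a habitat alone gives a sharp bound on the size of its optimal reserve. In the parameters of the unscaled model $(\ref{unscaled})$, and for $Q>\mu$, the threshold $(\ref{rmin})$ corresponds to the volume
$$
V_{\min}=|B_1|\left[\sqrt{\frac D{\bar H+\mu}}\;I^{-1}\left(\frac{Q+\bar H}{Q-\mu}\right)\right]^n.
$$
Here $I$ is the Bessel function $I_0$ if $n=2$, and $I(r)=\sinh(r)/r$ if $n=3$. Putting $n=1$ and $I=\cosh$ recovers the minimal coast length of \cite{deleenheer}. Table \ref{summary} collects the conclusions.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
& $Q\leq\mu$ & $Q>\mu$\\
\hline
$V\leq V_{\min}$ & no reserve for any shape & no reserve for any shape\\
\hline
$V>V_{\min}$ & no reserve for any shape & largest reserve for the ball\\
\hline
\end{tabular}
\caption{Habitats of volume $V$ with a lethal boundary.}
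\label{summary}
\end{table}

The bound is obtained by matching two radial solutions at the edge of the reserve. For instance, if $n=3$ and $a=\sqrt{1+\bar h}$, the scaled radius $r_0\in(0,r^*)$ of the largest reserve solves
$$
r_0\cosh\left(a(r^*-r_0)\right)+\frac{a^2r_0\coth r_0-\bar h}a\sinh\left(a(r^*-r_0)\right)=\frac{q+\bar h}{q-1}\,r^*.
$$
Whatever the shape of the habitat, at least the fraction $1-(r_0/r^*)^3$ of it remains open to fishing. There is no positive lower bound for the reserve in terms of $V$. Indeed, by comparison with the one-dimensional solution, a habitat that fits in a thin enough slab has no reserve at all.

It was observed in \cite{deleenheer} that a zero-flux boundary leads to a very different optimal strategy than a lethal one. Theorem \ref{robin} adds that under any intermediate condition, the ball can cease to be the extreme shape. In the plane, an annular reef may have to be closed entirely, although a round reef of the same area is still fished along its edge. In this example $\kappa$ is close to $q-1$. It is not settled here whether the ball remains extreme when $\kappa/(q-1)$ is large, or whether Theorem \ref{comparison} extends to levels $s>1$, which lie in the fished region.

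\appendix
\renewcommand\thesection{Appendix \Alph{section}}
\renewcommand\thesubsection{\Alph{section}.\arabic{subsection}}

\section{Proof of Theorem \ref{trace}}
All sets in this appendix are bounded and of finite perimeter, and inclusions are understood up to null sets. The number $t>0$ is fixed, and a {\it test function} is a Lipschitz function $\phi:\reals^n\to[0,t]$.

\subsection{Hulls}
For $c\geq0$, put $P_c(F)=P(F)+c|F|$. A set $F$ is called {\it $c$-minimizing} if $P_c(F)\leq P_c(A)$ for all $A\supset F$. Because $P(A\cap F)+P(A\cup F)\leq P(A)+P(F)$, this is equivalent to
\begin{equation}\label{cut}
P_c(A\cap F)\leq P_c(A)\quad\textrm{for all }A.
\end{equation}
By $(\ref{cut})$ and lower semicontinuity, a countable intersection of $c$-minimizing sets is $c$-minimizing.

A {\it $c$-hull} of $E$ is a minimizer of $P_c$ among the sets containing $E$. It exists by compactness, since intersecting a competitor with a fixed ball containing $E$ does not increase $P_c$. Every $c$-hull is $c$-minimizing.

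\begin{lemma}\label{parallel}
Let $F$ be $c$-minimizing, and identify it with the set of its points of density one. Then $F$ is open. If $d(x)=\dist(x,\reals^n\setminus F)$, then $F^s=\{d\geq s\}$ is $c$-minimizing for every $s>0$. Moreover, for every Lipschitz function $\zeta\geq0$,
\begin{equation}\label{superharm}
-\int_F\left(\nabla d\cdot\nabla\zeta+c\zeta\right)\leq\int_{\partial^*F}\zeta.
\end{equation}
\end{lemma}
\begin{proof}
Let $B_r(x)=x+B_r$ and $v(r)=|B_r(x)\setminus F|$. Comparing $F$ with $F\cup B_r(x)$ shows that, for a.e.\ $r$, the perimeter of $F$ inside $B_r(x)$ is at most $v'+cv$. The isoperimetric inequality for $B_r(x)\setminus F$ then gives $C_nv^{1-1/n}\leq2v'+cv$, with $C_n>0$. If $v(r)>0$ for all $r>0$, it follows that $(v^{1/n})'\geq C_n/(4n)$ for a.e.\ small $r$, and $x$ is not a point of density one. Thus $F$ is open.

Let $\{y_i\}$ be a countable dense subset of $B_s$. The set $A=\bigcap_i(F-y_i)$ is $c$-minimizing and contains $F^s$. By continuity of translations in $L^1$, the set $(A+y)\setminus F$ is null for every $y\in B_s$. By Fubini's theorem, $B_s(x)\setminus F$ is null for a.e.\ $x\in A$, and then it is empty by the choice of the representative of $F$. Hence $A=F^s$ up to a null set.

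For $\epsilon>0$, let $v_\epsilon=(d+\epsilon\zeta)1_F$. Its superlevel sets contain those of $d$, which are $c$-minimizing. The coarea formula therefore gives $\int|Dv_\epsilon|+c\int v_\epsilon\geq\int(|\nabla d|+cd)$, that is,
$$
\int_F\left(|\nabla d+\epsilon\nabla\zeta|-|\nabla d|+c\epsilon\zeta\right)+\epsilon\int_{\partial^*F}\zeta\geq0.
$$
Since $|\nabla d|=1$ a.e.\ in $F$, dividing by $\epsilon$ and letting $\epsilon\to0$ gives $(\ref{superharm})$.
\end{proof}

The next lemma is proved in Appendix B.

\begin{lemma}\label{minkowski}
Let $F$ be $0$-minimizing, with $P(F)=P(B_\rho)$. If $s>0$ and $F^s$ is not empty, then $s\leq\rho$ and $P(F^s)\leq P(B_{\rho-s})$.
\end{lemma}

\subsection{Two opposite estimates}
For a continuous function $\sigma$ on $[0,t]$, define
$$
\Neu_\sigma(E)=\sup_\phi\left\{\int_{\partial^*E}\sigma(\phi)-\En(\phi;E)\right\},\qquad
\Dir(F)=\inf\left\{\En(\phi;F)\,|\,\phi=t\textrm{ a.e. outside }F\right\},
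$$
where $\phi$ ranges over test functions. The first estimate bounds $\Neu_\sigma$ from below.

\begin{lemma}\label{fill}
Let $F$ be a $c$-hull of $E$. Let $\sigma\in C^1([0,t])$ be nonnegative and nondecreasing, with $\sigma(t)>0$, and suppose that $\frac12(\sigma')^2\leq G+c\sigma+\eta$ for a constant $\eta\geq0$. Then
$$
\Neu_\sigma(E)\geq\sigma(t)P(F)-\Dir(F)-\eta|F|.
$$
\end{lemma}
\begin{proof}
Let $\phi$ be a test function that equals $t$ a.e.\ outside $F$, and put $v=\sigma(t)-\sigma(\phi)1_{\reals^n\setminus E}$. Then $v$ vanishes outside $F$, and $\{v>\tau\}$ contains $E$ for $0<\tau<\sigma(t)$. By the coarea formula, $\int|Dv|+c\int v\geq\sigma(t)P_c(F)$. Written out, this says that
$$
\int_{\partial^*E}\sigma(\phi)+\int_{F\setminus E}\left(\sigma'(\phi)|\nabla\phi|-c\sigma(\phi)\right)\geq\sigma(t)P(F).
$$
By Young's inequality and the hypothesis, the second integrand is at most $\frac12|\nabla\phi|^2+G(\phi)+\eta$. Hence
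$$
\int_{\partial^*E}\sigma(\phi)-\En(\phi;E)\geq\sigma(t)P(F)-\En(\phi;F)-\eta|F|,
$$
and it remains to optimize over $\phi$.
\end{proof}

The borderline case of the hypothesis, with $\eta=0$, is the differential equation
\begin{equation}\label{omega}
\omega_c'=\sqrt{2G+2c\,\omega_c},\qquad\omega_c(0)=0.
\end{equation}
On $[0,1]$ take the solution $\omega_c(s)=\gamma s^2/2$, where $\gamma$ is the positive root of $\gamma^2=1+c\gamma$. It has a unique continuation to $[0,\infty)$. The function $\omega_c$ is increasing and convex, and $\omega_c'$ is locally Lipschitz. For fixed $s>0$, the value $\omega_c(s)$ increases continuously to infinity with $c$. For these weights there is an estimate in the opposite direction.

\begin{lemma}\label{lift}
If $F$ is $c$-minimizing and $\sigma-\omega_c$ is constant, then $\Neu_\sigma(F)\leq\sigma(t)P(F)-\Dir(F)$.
\end{lemma}
\begin{proof}
Write $\omega=\omega_c$, and let $d$ be as in Lemma \ref{parallel}. Let $\Psi$ solve $\Psi'=-\omega'(\Psi)$ with $\Psi(0)=t$. Then $\chi=\Psi(d)$ is a test function that equals $t$ outside $F$, and $\nabla\chi=-\omega'(\chi)\nabla d$.

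Given any test function $\phi$, put $\zeta=(\omega(\chi)-\omega(\phi))_+$. Almost everywhere in $F\cap\{\phi<\chi\}$,
\begin{align*}
-\nabla d\cdot\nabla\zeta-c\zeta
&=\omega'(\chi)^2-c\,\omega(\chi)+\omega'(\phi)\nabla d\cdot\nabla\phi+c\,\omega(\phi)\\
&\geq\omega'(\chi)^2-c\,\omega(\chi)-\tfrac12|\nabla\phi|^2-\tfrac12\omega'(\phi)^2+c\,\omega(\phi)\\
&=\tfrac12|\nabla\chi|^2+G(\chi)-\tfrac12|\nabla\phi|^2-G(\phi),
\end{align*}
where $(\ref{omega})$ was used twice in the last step. In the rest of $F$, both $\zeta$ and $\nabla\zeta$ vanish a.e. Integrating, and using $(\ref{superharm})$, gives
$$
\En(\max\{\phi,\chi\};F)-\En(\phi;F)\leq\int_{\partial^*F}\zeta\leq\int_{\partial^*F}\left(\sigma(t)-\sigma(\phi)\right).
$$
The first term is at least $\Dir(F)$, which proves the lemma.
\end{proof}

\subsection{The chain of hulls}
Let $\hat E$ be a $0$-hull of $E$, so that $P(\hat E)=P(B_\rho)$. Put $\beta=kt$, and denote the left side of $(\ref{traceineq})$ by $N$. If $\sigma$ is convex, with $\sigma(0)=0$ and $\sigma(t)=\beta$, then $\sigma(s)\leq ks$ on $[0,t]$, and so $N\geq\Neu_\sigma(E)$. The main step is to prove that
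\begin{equation}\label{claim}
N\geq\beta P(\hat E)-\Dir(\hat E).
\end{equation}
If $\beta\leq\omega_0(t)$, this follows from Lemma \ref{fill} with $c=\eta=0$ and $\sigma=\beta\omega_0/\omega_0(t)$.

If $\beta>\omega_0(t)$, choose $c_0>0$ with $\omega_{c_0}(t)=\beta$, and let $F_0$ be a $c_0$-hull of $E$. Lemma \ref{fill} with $\sigma=\omega_{c_0}$ gives
\begin{equation}\label{first}
N\geq\beta P(F_0)-\Dir(F_0).
\end{equation}
Fix $\tilde\beta>\beta$, and put $L(F)=\tilde\beta P(F)-\Dir(F)$. For $i\geq0$, define
$$
c_i=c_0(\beta/\tilde\beta)^i,\qquad\sigma_i=\omega_{c_i}+\tilde\beta-\omega_{c_i}(t),
$$
and let $F_{i+1}$ be a $c_{i+1}$-hull of $F_i$. Since $\omega_{c_i}\leq\beta$ on $[0,t]$, one has $\sigma_i\geq\omega_{c_i}+\tilde\beta-\beta\geq(\tilde\beta/\beta)\omega_{c_i}$ there, and thus
$$
\tfrac12(\sigma_i')^2=G+c_i\omega_{c_i}\leq G+c_{i+1}\sigma_i.
$$
As $\sigma_i(t)=\tilde\beta$, Lemma \ref{lift} with $c=c_i$ and Lemma \ref{fill} with $c=c_{i+1}$ give
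$$
L(F_i)\geq\Neu_{\sigma_i}(F_i)\geq L(F_{i+1}).
$$

Every $F_i$ is contained in $\hat E$. Indeed, by induction $F_i\cap\hat E$ is a competitor in the problem that defines $F_i$. Its perimeter is at most $P(F_i)$ by $(\ref{cut})$, and since $c_i>0$, its volume cannot be smaller than $|F_i|$. It follows that $\hat E$ is also a $0$-hull of $F_i$. Because $\frac12(\sigma_i')^2\leq G+c_i\beta$, Lemma \ref{fill} applies with $c=0$ and $\eta=c_i\beta$, and
$$
L(F_0)\geq L(F_i)\geq\Neu_{\sigma_i}(F_i)\geq L(\hat E)-c_i\beta|\hat E|.
$$
Letting $i\to\infty$ gives $L(F_0)\geq L(\hat E)$. Neither $F_0$ nor $\hat E$ depends on $\tilde\beta$. Letting $\tilde\beta$ decrease to $\beta$ and using $(\ref{first})$ proves $(\ref{claim})$.

Finally, let $d$ be the distance function of $\hat E$, and write $W_{t,\rho}(x)=W(|x|)$. By Lemma \ref{minkowski}, $d\leq\rho$, so $W(\rho-d)$ is a test function that equals $t$ outside $\hat E$. The coarea formula and Lemma \ref{minkowski} give
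$$
\Dir(\hat E)\leq\int_0^\rho\left(\tfrac12W'(\rho-s)^2+G(W(\rho-s))\right)P(\hat E^s)\,ds\leq\En(W_{t,\rho};B_\rho).
$$
Together with $(\ref{claim})$, this proves Theorem \ref{trace}.

\section{Proof of Lemma \ref{minkowski}}
As in \cite{zhao}, the inner parallel sets are controlled by a Brunn--Minkowski inequality for a capacity. For a nonempty compact set $K$ and $1\leq p<n$, let $\Capa_p(K)$ be the infimum of $\int|\nabla v|^p$ over compactly supported Lipschitz functions with $v\geq1$ on $K$. Let $r_p(K)\geq0$ be the radius of the ball with the same capacity:
$$
\Capa_p(K)=P(B_1)\left(\frac{n-p}{p-1}\right)^{p-1}r_p(K)^{n-p},
$$
where the middle factor is $1$ if $p=1$. By the coarea formula and Sard's theorem, $\Capa_1(K)$ is the infimum of $P(U)$ over smooth bounded open sets $U\supset K$. It will be shown that for $s>0$,
\begin{equation}\label{BM}
r_1(K+\bar B_s)\geq r_1(K)+s.
\end{equation}

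This implies the lemma. Indeed, the sets $F^\tau$ are $0$-minimizing by Lemma \ref{parallel}, so that $P(F^\tau)\leq P(F)$ and $P(F^\tau)\leq\Capa_1(F^\tau)$. For $0<\epsilon<s$, the function $\min\{1,d/\epsilon\}$ shows that
$$
\Capa_1(F^\epsilon)\leq\frac1\epsilon\int_0^\epsilon P(F^\tau)\,d\tau\leq P(B_\rho).
$$
Since $F^s+\bar B_{s-\epsilon}\subset F^\epsilon$, inequality $(\ref{BM})$ gives $r_1(F^s)\leq\rho-s+\epsilon$. Letting $\epsilon\to0$ gives both conclusions.

\subsection{The case $n=2$}
Let $U\supset K+\bar B_s$ be smooth, bounded and open. Let $U_i$ be the components of $U$ that meet $K$, and let $K_i=K\cap U_i$. Then $K_i+\bar B_s\subset U_i$. Passing to the convex hull does not increase the perimeter of a smooth connected planar set. Hence, by Steiner's formula,
$$
P(U_i)\geq P(\conv K_i+B_s)\geq\Capa_1(K_i)+2\pi s.
$$
Summing over $i$ gives $P(U)\geq\Capa_1(K)+2\pi s$, and $(\ref{BM})$ follows.

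\subsection{The case $n\geq3$}
The following result of \cite{afm} is used; see formulas (2.5), (2.7) and (3.4) in the arXiv version. Let $1<p<n$, let $U$ be a smooth bounded open set with connected exterior, and let $v$ be its $p$-capacitary potential. Then $v$ is smooth up to $\partial U$ on an exterior neighborhood of $\partial U$, and
\begin{equation}\label{afm}
\int_{\partial U}|\nabla v|^p\geq P(B_1)\left(\frac{n-p}{p-1}\right)^pr_p(\bar U)^{n-p-1}.
\end{equation}

Fix $0<\epsilon<s/2$. Mollification gives a smooth function $g$ with $|\nabla g|\leq1$ and $|g-\dist(\cdot,K)|<\epsilon$. The sets $K_\tau=\{g\leq\tau\}$ satisfy $K\subset K_\epsilon$ and $K_{s-\epsilon}\subset K+\bar B_s$. Almost every $\tau>\epsilon$ is both a regular value of $g$ and a point of differentiability of the monotone function $C(\tau)=\Capa_p(K_\tau)$. For such a $\tau$, let $\bar U$ be obtained from $K_\tau$ by filling its cavities, which does not change the capacity. Let $v$ be the potential of $U$, extended by $1$ inside.

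Let $Y=\xi\nabla g/|\nabla g|^2$, where the cutoff $\xi$ takes values in $[0,1]$, equals $1$ on $\partial U$, and is supported in a thin neighborhood of $\partial U$. For $\eta>0$, the flow $\Theta_\eta$ of $Y$ maps $K_{\tau-\eta}$ into $K_\tau$. Therefore $C(\tau-\eta)\leq\int|\nabla(v\circ\Theta_\eta)|^p$, with equality at $\eta=0$. Differentiating at $\eta=0$, and integrating by parts using that $v$ is $p$-harmonic, gives
$$
C'(\tau)\geq\int_{\reals^n\setminus\bar U}\left(|\nabla v|^p\dive Y-p|\nabla v|^{p-2}\,\nabla v\cdot DY\,\nabla v\right)=(p-1)\int_{\partial U}\frac{|\nabla v|^p}{|\nabla g|}.
$$
By $(\ref{afm})$ and $|\nabla g|\leq1$, the nondecreasing function $\tau\mapsto r_p(K_\tau)$ has derivative at least $1$ almost everywhere. Integrating from $\epsilon$ to $s-\epsilon$, and letting $\epsilon\to0$, gives
$$
r_p(K+\bar B_s)\geq r_p(K)+s.
$$

It remains to check that $\Capa_p(K)\to\Capa_1(K)$ as $p\to1$, for every compact $K$. The upper limit is at most $\Capa_1(K)$, as one sees by fixing a competitor. Conversely, let $v\geq0$ be a competitor, and let $\alpha=p(n-1)/(n-p)$. The inequalities of H\"older and Sobolev give
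$$
\Capa_1(K)\leq\int|\nabla(v^\alpha)|\leq\alpha\|v\|_{np/(n-p)}^{\alpha-1}\|\nabla v\|_p\leq\alpha S^{\alpha-1}\|\nabla v\|_p^\alpha,
$$
where the Sobolev constant $S$ stays bounded as $p\to1$. Thus $\Capa_1(K)\leq\alpha S^{\alpha-1}\Capa_p(K)^{\alpha/p}$. Since $\alpha\to1$, the lower limit is at least $\Capa_1(K)$, and $(\ref{BM})$ follows.

\begin{thebibliography}{99}
\bibitem{afm} V. Agostiniani, M. Fogagnolo and L. Mazzieri, Minkowski inequalities via nonlinear potential theory, Arch. Ration. Mech. Anal. 244, 51--85, 2022; arXiv:1906.00322.
\bibitem{ant} A. Alvino, C. Nitsch and C. Trombetti, A Talenti comparison result for solutions to elliptic problems with Robin boundary conditions, Comm. Pure Appl. Math. 76, 585--603, 2023.
\bibitem{bss} C. Bandle, R.P. Sperb and I. Stakgold, Diffusion and reaction with monotone kinetics, Nonlinear Anal. 8, 321--333, 1984.
\bibitem{bgi} L. Brasco, M. Gonz\'alez and M. Ispizua, A Steklov version of the torsional rigidity, arXiv:2207.04816.
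\bibitem{bfnt} D. Bucur, V. Ferone, C. Nitsch and C. Trombetti, A sharp estimate for the first Robin-Laplacian eigenvalue with negative boundary parameter, arXiv:1810.06108.
\bibitem{chiti} G. Chiti, Norme di Orlicz delle soluzioni di una classe di equazioni ellittiche, Boll. Un. Mat. Ital. A (5) 16, 178--185, 1979.
\bibitem{deleenheer} P. De Leenheer, Optimal placement of Marine Protected Areas, arXiv:1307.1581.
\bibitem{diaz} J.I. D\'{\i}az, Nonlinear Partial Differential Equations and Free Boundaries, Vol. I: Elliptic Equations, Pitman, 1985.
\bibitem{fk} P. Freitas and D. Krej\v{c}i\v{r}\'{\i}k, The first Robin eigenvalue with negative boundary parameter, Adv. Math. 280, 322--339, 2015.
\bibitem{maggi} F. Maggi, Sets of Finite Perimeter and Geometric Variational Problems, Cambridge University Press, 2012.
\bibitem{neubert} M.G. Neubert, Marine reserves and optimal harvesting, Ecology Letters 6, 843--849, 2003.
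\bibitem{pw} L.E. Payne and H.F. Weinberger, Some isoperimetric inequalities for membrane frequencies and torsional rigidity, J. Math. Anal. Appl. 2, 210--216, 1961.
\bibitem{talenti} G. Talenti, Elliptic equations and rearrangements, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 3, 697--718, 1976.
\bibitem{zhao} L. Zhao, An isoperimetric inequality for the first Robin eigenvalue with a negative boundary parameter, arXiv:2612.01460.
\bibitem{robin1} Pointwise and $L^1$ Talenti comparisons for Robin problems in higher dimensions, preprint, arXiv:2612.17826.
\bibitem{robin2} Talenti comparison for the Robin problem in high dimensions, preprint, arXiv:2612.20923.
\end{thebibliography}

\end{document}
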